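# ON THE TRUNCATED KAPLAN–RUBINSHTEIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Rubinshtein characterized the convex constraint systems in $R^m$ for which the Kuhn–Tucker theorem holds by a sequence of conditions on iterated tangent cones. Level $0$ of the sequence is Abadie's condition. Suppose that the conditions hold only through level $r\ge0$ and that the feasible set has dimension $d$. The linear objectives that attain their maximum but have no Lagrange multiplier are known to form a null set. For $d\ge3$ we construct constraints satisfying all levels through $d-3$ for which this set is residual and has Hausdorff dimension $m$ in every ball. Level $d-2$ confines it to countably many subspaces of dimension $m-d+1$, and level $d-1$ makes it empty. For semialgebraic feasible sets and $r\le d-2$, its largest possible dimension is $m-r-1$.

---

This note determines how many linear objectives can be left without Lagrange multipliers when the criterion of Kaplan and Rubinshtein ⁽¹⁾ is verified for only a bounded number of iterations.

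**Problem I.** Let $f,g^1,\dots,g^n$ be finite concave functions on an open convex set $G\subset R^m$, and let $X^0\subset G$ be convex. Maximize $f$ on
$$\Omega=\{x\in X^0: g^j(x)\ge0,\ j=1,\dots,n\}.$$
We assume that $\Omega\ne\emptyset$ and write $d=\dim\Omega$.

When the maximum is attained, a **multiplier** is a vector $y\ge0$ with $\sup_{X^0}(f+\sum y_jg^j)=\max_\Omega f$. Together with any optimal vector it forms a saddle point of the Lagrange function. The **exceptional set** $B\subset R^m$ consists of those $c$ for which $f(x)=c\cdot x$ attains its maximum on $\Omega$ but has no multiplier.

We use the notation of ⁽¹⁾. For a convex set $X$, a point $x^0\in X$ and a concave function $g$, put
$$X_{x^0}=\operatorname{cl}\{x^0+t(x-x^0):x\in X,\ t\ge0\},\qquad g_{x^0}(x)=g(x^0)+g'(x^0;x-x^0).$$
Repeating these operations gives $X_{x^0\dots x^k}$ and $g_{x^0\dots x^k}$. A **chain** is a sequence $x^0\in\Omega$, $x^i\in\Omega_{x^0\dots x^{i-1}}$, $i=1,\dots,k$. Let $J^k$ be the set of constraints active at every step, that is, those with $g^j(x^0)=g^j_{x^0}(x^1)=\dots=g^j_{x^0\dots x^{k-1}}(x^k)=0$. We say that **condition $(C_r)$** holds if
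$$\Omega_{x^0\dots x^k}=\{x\in X^0_{x^0\dots x^k}: g^j_{x^0\dots x^k}(x)\ge0,\ j\in J^k\}\tag{1}$$
for every chain with $0\le k\le r$.

By Theorem 2 of ⁽¹⁾, every concave $f$ that attains its maximum has a multiplier if and only if $(C_r)$ holds for all $r$. If $\sup g^j>0$ for all $j$, the right side of (1) is the intersection of the iterated cones of $X^0$ and of the sets $\{g^j\ge0\}$. This is the form used in Theorem 1 of ⁽¹⁾. The same iterations appeared later as the lexicographic derivatives of Nesterov ⁽²⁾ and the lexicographic tangent cones of Roshchina and Tunçel ⁽³⁾.

Condition $(C_0)$ is Abadie's condition, or the conical hull intersection property when stated for sets. It does not force $B=\emptyset$, as the four-dimensional examples of Bauschke, Borwein and Tseng ⁽⁴⁾ and of Roshchina and Tunçel ⁽³⁾ show. It does force $B$ to be Lebesgue null, by the generic nondegeneracy theorem of Drusvyatskiy and Lewis ⁽⁵⁾, which rests on work of Larman ⁽⁶⁾. For compact semialgebraic convex sets, Bolte, Daniilidis and Lewis ⁽⁷⁾ proved nondegeneracy on an open dense set of objectives. One might therefore expect each further level to make $B$ smaller. We show that the largest possible Hausdorff dimension of $B$ under $(C_r)$, $r\ge0$, is as follows.

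| | $r\le d-3$ | $r=d-2$ | $r\ge d-1$ |
|---|---|---|---|
| $\Omega$ semialgebraic | $m-r-1$ | $m-d+1$ | $B$ is empty |
| $\Omega$ arbitrary | $m$ | $m-d+1$ | $B$ is empty |

The main result is Theorem 2, which gives the lower left entry. In its example $B$ is also residual, so the typical linear objective in the sense of Baire has no multiplier. The closest geometric precedent is Corson's compact convex set in $R^3$ whose exposed points are of the first category ⁽⁸⁾. We need a body in $R^d$ whose typical boundary point cannot be isolated by $d-2$ successive exposures, together with control of the Hausdorff measure of such points. The upper bounds follow from ⁽⁵⁾ and from counting dimensions; compare the bound on tangential depth in Theorem 2 of ⁽³⁾.

We need several definitions. For $x\in\Omega$, let $N(x)$ and $N^0(x)$ be the normal cones to $\Omega$ and $X^0$. Put
$$C^j(x)=\partial(-g^j)(x),\qquad S(x)=N^0(x)+\sum_{j:\,g^j(x)=0}R_+C^j(x).$$
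Then $S(x)$ is a convex subcone of $N(x)$. By the subdifferential sum rule, an objective $c\in N(x)$ has a multiplier exactly when $c\in S(x)$. Hence
$$B=\bigcup_{x\in\Omega}\bigl(N(x)\setminus S(x)\bigr).\tag{2}$$

A **descent** of length $k$ in a convex set $K$ is a sequence $K=K_0\supset K_1\supset\dots\supset K_k$ in which $K_i$ is the set of maximizers of a linear function $v^i$ on $K_{i-1}$. The **depth** $\delta(K,p)$ of $p\in K$ is the least length of a descent with $p\in\operatorname{ri}K_k$. It is finite, because every relative boundary point lies in an exposed face of smaller dimension.

Let $K$ have interior points. We call an extreme point $p$ of $K$ a **$b$-tip** if:

- $K$ has exactly one supporting hyperplane at $p$;
- this hyperplane contains a $b$-dimensional affine subspace $L\ni p$ such that every line in $L$ through $p$ contains a second point of $K$.

This property is affinely invariant and depends only on the part of $K$ near $p$.

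A **gauge** will mean a continuous increasing function $\psi$ with $\psi(0)=0$ such that $\psi(t)/t$ increases to infinity as $t\downarrow0$. The growth may be arbitrarily slow. We write $\mathcal H^\psi$ for the associated Hausdorff measure.

We use the one-dimensional **mass transference principle** of Beresnevich and Velani ⁽⁹⁾ in the following form. Consider a sequence of intervals with radii $\rho_k\to0$, and suppose that every real number lies in infinitely many of the concentric intervals with radii $\psi(\rho_k)$. Then the set of numbers lying in infinitely many of the original intervals has infinite $\mathcal H^\psi$-measure in every open interval.

**Lemma 1.** *Condition $(C_r)$ holds if and only if $\delta(N(x),c)>r$ for all $x\in\Omega$ and $c\in N(x)\setminus S(x)$.*

**Proof.** Fix a chain, move $x^0$ to the origin, and omit the argument $x^0$. Put $V_0=R^m$ and $V_k=\{x^1,\dots,x^k\}^\perp$.

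If $T$ is a closed convex cone and $v\in T$, then $T_v=\operatorname{cl}(T+Rv)$, whose polar is $T^\circ\cap v^\perp$. By induction,
$$\Omega_{x^0\dots x^k}=(N\cap V_k)^\circ,\qquad X^0_{x^0\dots x^k}=(N^0\cap V_k)^\circ .$$
Thus the definition of a chain says that $x^i$ is nonpositive on $N\cap V_{i-1}$. The sequences $(N\cap V_i)$ that arise from chains are therefore exactly the descents in $N$ with nonempty terms.

For $j\in J^0$ we have $C^j\subset N$ and $-g^j_{x^0}(x)=\max_{c\in C^j}c\cdot x$. The directional derivative of such a maximum is the maximum over the active $c$. By induction, $j\in J^k$ if and only if $C^j\cap V_k\ne\emptyset$, and in that case
$$-g^j_{x^0\dots x^k}(x)=\max\{c\cdot x:c\in C^j\cap V_k\}.$$
A sum of vectors of $N$ belongs to $V_k$ only if every summand does, as one sees by applying $x^1,\dots,x^k$ in turn. Therefore
$$S\cap V_k=(N^0\cap V_k)+\sum_{j\in J^k}R_+(C^j\cap V_k),$$
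and the right side of (1) equals $(S\cap V_k)^\circ$. So (1) means that $S\cap V_k$ is dense in $N\cap V_k$. By convexity this is equivalent to $\operatorname{ri}(N\cap V_k)\subset S$. ∎

**Lemma 2.** *Let $1\le d\le m$. Let $K\subset R^d$ be compact and convex, with $0\in\operatorname{int}K$ and polar $K^\circ$. Let $E$ be a nonempty $G_\delta$ set of extreme points of $K$, each of depth at least $r+2$. Then there are Lipschitz concave constraints on $G=X^0=R^m$ that satisfy $(C_r)$ and have*
$$\Omega=K^\circ\times\{0\},\qquad B=\{\lambda p:\lambda>0,\ p\in E\}\times R^{m-d}.\tag{3}$$
*One can take $n=1$. If $d<m$, one can instead take $n=2$ with $\sup g^1>0$ and $\sup g^2>0$. If $K$ and $E$ are compact and semialgebraic, the constraints can be taken semialgebraic.*

**Proof.** Choose a bounded upper semicontinuous function $\rho\ge0$ on $K$ whose zero set is $E$. If $E$ is compact, take the distance to $E$. Otherwise write $K\setminus E$ as an increasing union of compact sets, and put $\rho(p)=1/i$ if $p$ first appears in the $i$th set. Define
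$$h(x)=\max\{\lambda(p\cdot x-1):p\in K,\ 0\le\lambda\le\rho(p)\},\qquad x\in R^d.$$
The maximum is over a compact set, and $h$ is nonnegative, convex and Lipschitz. Its zero set is $K^\circ$, because $K\setminus E$ is dense in $K$.

First let $m=d$ and $g^1=-h$. For $x\in K^\circ$ put $F_x=\{p\in K:p\cdot x=1\}$. The nonzero elements of $N(x)$ are the positive multiples of points of $F_x$. Also,
$$\partial h(x)=\operatorname{conv}\bigl(\{0\}\cup\{\rho(p)p:p\in F_x\}\bigr).$$
The set $F_x\setminus E$ is convex, since only extreme points have been removed. Hence the nonzero elements of $S(x)$ are the positive multiples of points of $F_x\setminus E$. Every point of $E$ lies in some $F_x$, so (2) gives (3).

Let $p\in F_x\cap E$ and $\lambda>0$. Take a descent in $N(x)$ whose last term has $\lambda p$ in its relative interior. Intersect its terms with $F_x$ and place $K$ in front. The result is a descent in $K$, one step longer, whose last term has $p$ in its relative interior. Thus $\delta(N(x),\lambda p)\ge r+1$, and Lemma 1 gives $(C_r)$.

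For $d<m$ use either the single constraint
$$g^1(x,x')=-h(x)-|x'|,\qquad x'\in R^{m-d},$$
or the pair
$$g^1(x,x',\tau)=\tau-h(x)-|x'|,\qquad g^2(x,x',\tau)=-\tau,\qquad x'\in R^{m-d-1}.$$
On $K^\circ$ we have $0\in\partial h(x)$, so the sets $y\,\partial h(x)$ increase with $y\ge0$. Taking the first multiplier large shows that, in both cases, the new cone $S$ is the old one times $R^{m-d}$. The same holds for $N$, and depths are unchanged. The last assertion follows from the Tarski–Seidenberg theorem. ∎

**Lemma 3.** *A $b$-tip has depth at least $b+1$.*

**Proof.** Take a shortest descent with $p\in\operatorname{ri}K_k$. Since $p$ is extreme, $K_k=\{p\}$ and $k\ge1$. The function $v^1$ defines the unique supporting hyperplane at $p$, so it is constant on $L$. If $k\le b$, the remaining $k-1$ functions are constant on some line in $L$ through $p$. A second point of $K$ on this line would then belong to $K_k$, a contradiction. ∎

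The next lemma is the main construction. It applies a formula of Hopf–Lax type to a series of Takagi type.

**Lemma 4.** *Let $b\ge1$ and let $\psi$ be a gauge. There exist an open cube $Z\subset R^b$, a finite convex function $u$ on $U=R\times Z$, and a dense $G_\delta$ set $D\subset U$ with the following properties.*

*(a) For every $z\in Z$, the set $\{q:(q,z)\in D\}$ has infinite $\mathcal H^\psi$-measure in every open interval.*

*(b) For every $\xi\in D$, the point $(\xi,u(\xi))$ is a $b$-tip of the epigraph of $u$.*

**Proof.** *Construction.* For $i\ge1$ put $\varepsilon_i=2^{-(b+2)i}$. Choose $\ell_i\in(0,1/i]$ so small that
$$\psi(\varepsilon_i\ell_i)\ge2\ell_i.\tag{4}$$
Call the integer multiples of $\ell_i$ the *$i$-nodes*. Let $\beta_i$ be the piecewise linear interpolant of $s^2/2$ at the $i$-nodes. It is convex, it satisfies $0\le\beta_i(s)-s^2/2\le1/8$, and its derivative jumps by $\ell_i$ at each $i$-node.

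For $\xi=(q,z)\in R\times R^b$ put
$$w_i(z)=\sum_{k=1}^b2^{-ki}z_k,\qquad P_\xi(s)=qs+\sum_{i\ge1}w_i(z)\beta_i(s).$$
Thus $P_\xi(s)=\xi\cdot\gamma(s)$ for a locally Lipschitz curve $\gamma$ with first coordinate $s$. One-sided derivatives can be computed term by term, so $\gamma$ is differentiable at every point that is not a node.

Let $Z=(1/(4b),1/(2b))^b$. For $z\in Z$ we have $w_i(z)\ge2^{-i}/(4b)$ and $\sum_iw_i(z)<1/2$. For $\xi\in U$ define
$$\Phi_\xi(s)=P_\xi(s)-s^2/2,\qquad u(\xi)=\max_{s\in R}\Phi_\xi(s),$$
and let $M(\xi)$ be the set of maximizers. We have $\Phi_\xi(0)=0$ and $\Phi_\xi(s)\le qs-s^2/4+1/16$. Hence $M$ has nonempty compact values and is locally bounded and upper semicontinuous. The function $u$ is convex, and $\partial u(\xi)=\operatorname{conv}\gamma(M(\xi))$. In particular, $u$ is differentiable at $\xi$ exactly when $M(\xi)$ is a single point.

We shall twice use an elementary inequality. Suppose that a convex function $P$ is differentiable at $s$ and that its derivative jumps by at least $J$ at a point $\nu$ between $s$ and $\sigma$. Then
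$$P(\sigma)-P(s)-P'(s)(\sigma-s)\ge J|\sigma-\nu|.\tag{5}$$

*Jumps of the maximizer.* Let $\xi=(q,z)\in U$ and $s\in M(\xi)$. Maximality says that
$$P_\xi(\sigma)\le P_\xi(s)+s(\sigma-s)+(\sigma-s)^2/2\quad\text{for all }\sigma.\tag{6}$$
Since $P_\xi$ is convex, it is differentiable at $s$ with $P_\xi'(s)=s$. So $s$ is not a node. For an $i$-node $\nu$, take $\sigma=2\nu-s$ in (5) and (6). This gives $w_i(z)\ell_i|s-\nu|\le2|s-\nu|^2$, and hence
$$|s-\nu|\ge2^{-i}\ell_i/(8b).\tag{7}$$

Let $\Sigma_i$ be the set of $\xi\in U$ for which some $i$-node lies between two points of $M(\xi)$. We claim that every closed segment of length $\ell_i$ in $U$ parallel to the $q$-axis meets $\Sigma_i$.

Let $q<q'$, $s\in M(q,z)$ and $s'\in M(q',z)$. Adding the two maximality inequalities gives $s\le s'$. Moreover,
$$s=q+P_{(0,z)}'(s),\qquad s'=q'+P_{(0,z)}'(s'),$$
so convexity of $P_{(0,z)}$ gives $s'-s\ge q'-q$. If $q'=q+\ell_i$, there is therefore an $i$-node $\nu\in(s,s')$. Consider the set of $\theta\in[q,q']$ for which $M(\theta,z)$ meets $(-\infty,\nu]$, and the set for which it meets $[\nu,\infty)$. These sets are closed and nonempty, and they cover $[q,q']$. They have a common point, which proves the claim because $\nu$ is never a maximizer.

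*The set $D$.* Put
$$D=\{\xi\in U: M(\xi)\text{ is one point, and }\operatorname{dist}(\xi,\Sigma_i)<2\varepsilon_i\ell_i\text{ for infinitely many }i\}.$$
The points of differentiability of $u$ form a dense $G_\delta$ set. By the claim, the second requirement also defines a dense $G_\delta$ set. Hence so does their intersection $D$.

Fix $z$. For each $i$, the claim provides finitely many $q$ with $(q,z)\in\Sigma_i$ such that every point of $[-i,i]$ is within $\ell_i$ of one of them. Surround these $q$ by intervals of radius $\varepsilon_i\ell_i$. By (4), the mass transference principle applies to the resulting sequence of intervals. Since $M(\cdot,z)$ is monotone, it has more than one value for only countably many $q$. This proves (a).

*Extremality.* Fix $\xi\in D$ and let $M(\xi)=\{t\}$. We first record a property of an arbitrary $\eta=(q,a)$ with $a\ne0$. For large $i$, the first nonzero coordinate of $a$ dominates in $w_i(a)$. After replacing $\eta$ by $-\eta$ if necessary, there are $\kappa>0$ and $i_0$ such that $w_i(a)\ge\kappa2^{-bi}$ for $i\ge i_0$. Since $t$ is not a node, the functions $\beta_i$ with $i<i_0$ are affine on an open interval $I\ni t$. Thus:

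$(*)$ *For one choice of the sign of $\eta$, the function $P_\eta$ is convex on $I$, and its derivative jumps by at least $\kappa2^{-bi}\ell_i$ at each $i$-node in $I$, for $i\ge i_0$.*

Suppose that $(\xi,u(\xi))$ is not extreme. Then $u(\xi+\eta)+u(\xi-\eta)=2u(\xi)$ for some $\eta=(q,a)\ne0$. Both inequalities $u(\xi\pm\eta)\ge\Phi_\xi(t)\pm P_\eta(t)$ must then be equalities. Therefore
$$|P_\eta(s)-P_\eta(t)|\le\Phi_\xi(t)-\Phi_\xi(s)\quad\text{for all }s.\tag{8}$$
Since $\Phi_\xi'(t)=0$, it follows that $P_\eta'(t)=0$. In particular $a\ne0$, and we choose the sign of $\eta$ as in $(*)$.

For infinitely many $i$ there is $\xi_i\in\Sigma_i$ with $|\xi_i-\xi|<2\varepsilon_i\ell_i$. Choose $s_i\in M(\xi_i)$ separated from $t$ by an $i$-node, and let $\nu_i$ be the separating $i$-node nearest to $t$. Upper semicontinuity gives $s_i\to t$. Since $|t-\nu_i|\le\ell_i$, inequality (7) for $s_i$ gives
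$$|s_i-t|\le9b\,2^i|s_i-\nu_i|.$$
By $(*)$ and (5), for large $i$,
$$P_\eta(s_i)-P_\eta(t)\ge\frac{\kappa}{9b}\,2^{-(b+1)i}\ell_i|s_i-t|.$$
On the other hand, $s_i$ maximizes $\Phi_{\xi_i}$. If $A$ is a Lipschitz constant of $\gamma$ near $t$, then
$$\Phi_\xi(t)-\Phi_\xi(s_i)\le(\xi-\xi_i)\cdot(\gamma(t)-\gamma(s_i))\le2A\,2^{-(b+2)i}\ell_i|s_i-t|.$$
For large $i$ these two estimates contradict (8). So the point is extreme.

*The subspace $L$.* The supporting hyperplane at $(\xi,u(\xi))$ is unique, since $u$ has gradient $\gamma(t)$ at $\xi$. It contains
$$L=\{(\xi+\eta,\ u(\xi)+\eta\cdot\gamma(t)):\eta\cdot\gamma'(t)=0\}.$$
The first coordinate of $\gamma'(t)$ is $1$. Hence $\dim L=b$, and every nonzero $\eta=(q,a)$ occurring here has $a\ne0$.

For such an $\eta$, choose the sign opposite to that in $(*)$. Then $P_\eta$ is concave on $I$ and $P_\eta'(t)=0$, so $t$ maximizes $P_\eta$ on $I$. For small $\theta>0$ we have $M(\xi+\theta\eta)\subset I$, and $t$ maximizes $\Phi_\xi+\theta P_\eta$ on $I$. Consequently
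$$u(\xi+\theta\eta)=u(\xi)+\theta\,\eta\cdot\gamma(t).$$
The corresponding line in $L$ thus contains a second point of the epigraph. This proves (b). ∎

**Theorem 1.** *Suppose that $(C_r)$ holds for some $r\ge0$. Then:*

*(a) $B$ is Lebesgue null.*

*(b) If $r\ge d-1$, then $B=\emptyset$, and every concave $f$ that attains its maximum on $\Omega$ has a multiplier.*

*(c) If $r=d-2$, then $B$ lies in countably many linear subspaces of dimension $m-d+1$.*

*(d) If $\Omega$ is semialgebraic and $r\le d-2$, then $B$ lies in a semialgebraic set of dimension at most $m-r-1$.*

**Proof.** The theorem of ⁽⁵⁾ states that, for a proper convex function $F$ and almost every $c$, any minimizer $x$ of $F(x)-c\cdot x$ satisfies $c\in\operatorname{ri}\partial F(x)$. Apply it to the indicator function of $\operatorname{cl}\Omega$. Together with (2) and Lemma 1, it gives (a).

Let $\Lambda$ be the $(m-d)$-dimensional space of linear functions constant on $\Omega$. At a relative interior point of $\Omega$ the normal cone is $\Lambda$, and all its points have depth $0$. Thus $B\cap\Lambda=\emptyset$ by Lemma 1.

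Now let $c\in N(x)\setminus S(x)$, and take a shortest descent $N(x)=F_0\supset\dots\supset F_k$ with $c\in\operatorname{ri}F_k$. The dimensions decrease strictly, and $F_k$ contains both $\Lambda$ and $c\notin\Lambda$. Using Lemma 1 again, we obtain
$$r+1\le k\le\dim F_0-\dim F_k\le d-1.\tag{9}$$
Hence $B=\emptyset$ if $r\ge d-1$. In that case, if $x$ maximizes a concave $f$ on $\Omega$, some supergradient of $f$ at $x$ belongs to $N(x)=S(x)$. A multiplier for this linear objective is also one for $f$. This proves (b).

If $r=d-2$, then (9) forces $k=d-1$ and $\dim F_i=m-i$. Distinct normal cones have disjoint relative interiors, so there are only countably many choices of $F_0$. A closed convex cone has only countably many faces of codimension one. Indeed, adding the open outer normal ray to the relative interior of each such face gives pairwise disjoint open subsets of the span of the cone. Hence there are only countably many choices of $F_{d-1}$, which proves (c).

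For (d), consider a semialgebraic family of closed convex cones whose distinct members have disjoint relative interiors and whose union has dimension at most $q$. The points that have depth at least $k$ in some member form a semialgebraic set. We show by induction on $k$ that its dimension is at most $q-k$, a negative bound meaning that it is empty. We use semialgebraic choice and the fibre dimension formula ⁽¹⁰⁾.

The case $k=0$ is clear. Let $k\ge1$, and let $F$ be a member of dimension $j$. A point of depth at least $k$ in $F$ has depth at least $k-1$ in some proper exposed face of $F$. These faces form a family of the same kind, whose union has dimension at most $j-1$. By induction, the points of depth at least $k$ in $F$ form a set of dimension at most $j-k$.

Parametrize the $j$-dimensional members, without repetition, by a semialgebraic set. Their relative interiors are disjoint, so the parameter set has dimension at most $q-j$. These members therefore contribute dimension at most $(q-j)+(j-k)=q-k$, which completes the induction. Apply the result to the family $\{N(x)\}$ with $q=m$ and $k=r+1$. ∎

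**Theorem 2.** *Let $3\le d\le m$, let $\psi$ be a gauge, and put $\varphi(t)=t^{m-1}\psi(t)$. There are Lipschitz concave constraints on $G=X^0=R^m$, with a compact feasible set of dimension $d$, such that:*

*(a) condition $(C_{d-3})$ holds;*

*(b) $B$ is a dense $G_\delta$ subset of $R^m$;*

*(c) $\mathcal H^\varphi(B\cap O)=\infty$ for every nonempty open set $O\subset R^m$.*

*One can take $n=1$. If $d<m$, one can instead take $n=2$ with $\sup g^1>0$ and $\sup g^2>0$.*

If $\psi(t)=t\log(1/t)$ for small $t$, then (c) shows that $B$ has Hausdorff dimension $m$ in every ball.

**Proof.** Apply Lemma 4 with $b=d-2$. Make an invertible affine change of the variables of $u$ and multiply $u$ by a small positive constant. We obtain a convex function $\bar u$, defined on a neighbourhood of $[-2,2]^{d-1}$, with $|\bar u|\le1/2$ on that cube. Let $p^{(k)}$ denote $p$ with its $k$th coordinate deleted, and put
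$$K=\{p\in[-2,2]^d:\ \pm p_k+\bar u(p^{(k)})\le1,\ k=1,\dots,d\}.$$
This is a compact convex set with $[-1/2,1/2]^d\subset K\subset[-3/2,3/2]^d$. Within $(-2,2)^d$, each of the $2d$ inequalities defines a part $K_\alpha$ of an affine image of the epigraph of $u$.

Let $\Gamma_\alpha$ be the set of points of $\partial K$ at which the $\alpha$th inequality is an equality. These finitely many closed sets cover $\partial K$, so their interiors relative to $\partial K$ have dense union.

Near a point of such an interior, $K$ coincides with $K_\alpha$. To see this, take an open ball $O\subset(-2,2)^d$ about the point with $O\cap\partial K\subset\Gamma_\alpha$. The connected set $O\cap\operatorname{int}K_\alpha$ meets $\operatorname{int}K$ and misses $\partial K$. It is therefore contained in $K$, and $O\cap K=O\cap K_\alpha$.

Let $E$ consist of the points of these relative interiors that correspond to points $(\xi,u(\xi))$ with $\xi\in D$. Then $E$ is a dense $G_\delta$ subset of $\partial K$. Its points are $(d-2)$-tips of $K$, so they are extreme and have depth at least $d-1$ by Lemma 3. Lemma 2 with $r=d-3$ gives constraints satisfying (a), with $B$ given by (3).

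The map $(p,\lambda,x')\mapsto(\lambda p,x')$ is a locally bi-Lipschitz homeomorphism of $\partial K\times(0,\infty)\times R^{m-d}$ onto $(R^d\setminus\{0\})\times R^{m-d}$. This proves (b).

It also shows that every nonempty open set contains a bi-Lipschitz image of a box $I\times W$, $W\subset R^{m-1}$, with coordinates $q$ and $w=(z,\lambda,x')$, in which $B$ corresponds to
$$B'=\{(q,w)\in I\times W:(q,z)\in D\}.$$
Since $\varphi(2t)\le2^m\varphi(t)$, it suffices to prove that $\mathcal H^\varphi(B')=\infty$.

Otherwise there are covers $(A_{kj})_j$ of $B'$, with diameters at most $1/k$, for which the sums $\sum_j\varphi(\operatorname{diam}A_{kj})$ are bounded in $k$. Let $\chi_k(w)$ be the sum of $\psi(\operatorname{diam}A_{kj})$ over those $j$ for which the closure of the projection of $A_{kj}$ to $R^{m-1}$ contains $w$. The integrals of $\chi_k$ over $W$ are bounded. By Lemma 4(a), however, $\chi_k(w)\to\infty$ for every $w\in W$. This contradicts Fatou's lemma and proves (c). ∎

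In this example almost every linear objective has a multiplier, but no bound on the multipliers holds on any open set of objectives. Indeed, since $\Omega$ is compact, the objectives having a multiplier of norm at most a given number form a closed set. That set misses the dense set $B$, so it is nowhere dense.

The remaining bounds of Theorem 1 are attained by simpler examples.

**Theorem 3.** *Let $2\le d\le m$ and $0\le r\le d-2$. There are semialgebraic Lipschitz concave constraints on $G=X^0=R^m$, with a compact feasible set of dimension $d$, that satisfy $(C_r)$ and have $\dim B=m-r-1$. One can take $n=1$, or, if $d<m$, take $n=2$ with $\sup g^j>0$.*

**Proof.** Put $b=r+1$ and
$$Q=\{a\in R^b:\ |a|\le1,\ \ a_1t+\dots+a_bt^b+t^{b+1}\ge0\text{ for }0\le t\le1\}.$$
A nonzero vector has a positive multiple in $Q$ exactly when its first nonzero coordinate is positive. Hence $0$ is extreme in $Q$, and every line through $0$ contains a second point of $Q$.

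Let $K\subset R^{d-b}\times R^b$ be the sum of $\{0\}\times Q$ and the closed unit ball. For a unit vector $\omega\in R^{d-b}$, the linear function $(\omega,0)$ exposes the face $\{\omega\}\times Q$. The supporting hyperplane at the point $(\omega,0)$ is unique, because $K$ contains the unit ball. This point is therefore a $b$-tip, with $L=\{\omega\}\times R^b$, and its depth is at least $r+2$.

Apply Lemma 2 to the set $E$ of all these points. It gives
$$B=(R^{d-b}\setminus\{0\})\times\{0\}\times R^{m-d},$$
which has dimension $m-r-1$. ∎

In particular, for $m\ge3$, the chains in Theorem 2 of ⁽¹⁾ can be stopped at $x^{m-1}$, and in general no earlier. The chains in Theorem 1 of ⁽¹⁾ can be stopped at $x^{m-2}$, and in general no earlier: there $\sup g^j>0$, so $d=m$ implies Slater's condition and only $d\le m-1$ needs to be considered. Stopping two steps before these bounds can leave a residual set of linear objectives without multipliers, for $m\ge3$ in the first case and $m\ge4$ in the second.
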